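# Large deviations of randomly sampled long-memory processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling a long-memory process along a heavy-tailed random walk can make its covariance summable. We ask whether the mean of $n$ sampled values then concentrates exponentially fast. For linear processes with coefficients $a_j\sim cj^{d-1}$, $0<d<1/2$, whose noise has all exponential moments, it never does. For every sampling law we obtain a logarithmic equivalent of the large deviation probabilities. Their speed is at most $n^{1/(1+d)}$, and we characterise the laws attaining it. For power tails it is attained exactly when the tail index is at most $1/2-d$. We also treat Gaussian seasonal long memory with no singularity at frequency zero, for sampling laws whose characteristic function has modulus less than one at the singular frequencies. There we find the order of the speed, and sampling lowers it: it falls from $n$ to $n^{1-d}$ when the sampling law has a finite mean.

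**Keywords:** FARIMA processes, Hardy–Littlewood–Sobolev inequality, Large deviations, Long strange segments, Renewal sampling, Seasonal long memory.

**Mathematics Subject Classification:** 60F10, 60G10, 60K05, 62M10.

## 1 Introduction

This paper is about the memory that remains in the rare events of a stationary process after random sampling.

Let $\mathbf X$ be a centred stationary process on $\mathbb Z$. Let $T_n=\Delta_1+\dots+\Delta_n$, $T_0=0$, be an independent random walk whose steps have law $S$ on $\{1,2,\dots\}$. We put
$$Y_n=X_{T_n},\qquad \Sigma_n=Y_1+\dots+Y_n,\qquad D_n(x)=-\log P(\Sigma_n>nx)\quad(x>0).$$
The order of growth of $D_n(x)$ is called the speed. Except in Sections 4 and 5.4, we assume that
$$X_t=\sum_{j\ge0}a_j\varepsilon_{t-j},\qquad a_j\sim c_aj^{d-1},\quad c_a>0,\quad 0<d<\tfrac12 .\tag{1}$$
Here the $\varepsilon_j$ are i.i.d. with mean $0$ and variance $1$, and $\Lambda(u)=\log \mathbb E e^{u\varepsilon_0}$ is finite on $\mathbb R$. Writing $\alpha=1-2d$, we have $\sigma_X(h)\sim c_Xh^{-\alpha}$ with $c_X=c_a^2\Gamma(d)\Gamma(1-2d)/\Gamma(1-d)$.

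Philippe and Viano [14] proved that $\sigma_Y(h)=O(h^{-\alpha/\beta})$ if $\liminf t^\beta P(T_1>t)>0$, where $0<\beta<1$. The covariance is thus summable when $\beta<\alpha$, and it can be made to decay faster than every power. Limit laws of $\Sigma_n$ were obtained in [13] for a finite mean, and by Ould Haye and Philippe [11, 12] for regularly varying tails. For $\beta<\alpha$ the ordinary central limit theorem holds. By these criteria the memory has disappeared.

Large deviations give another criterion, developed for unsampled moving averages by Ghosh and Samorodnitsky [7, 8]. The speed is $n$ for summable coefficients with nonzero sum, and $n^\alpha$ under (1). It is natural to ask whether some sampling law restores the speed $n$. We have not found this question in the literature.

The sum $\Sigma_n$ is a random walk in random scenery. The idea of balancing the cost of confining the walk against the cost of raising the scenery comes from that subject; see [1, 4, 6]. There the walk profits from returning to the same places, whereas ours never returns. Berger [3] showed that non-summable Gaussian correlations suppress the phase transition of renewal pinning models. Chen and Rosen [5] studied the tails of Riesz energies of symmetric stable processes. A competition between localised and spread-out deviations, resembling the one below, is described for powers of Gaussian processes in the physics paper [15].

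In Section 2 we find an equivalent of $D_n(x)$ with no assumption on $S$. We deduce that $n^{-1/(1+d)}D_n(x)$ always has a finite limit, determine when it is positive, and show that it can be read from a single trajectory. Section 3 deals with finite means and power tails. For tail index $\beta\in(0,1)$ the speed is $n^\kappa$, where
$$\kappa=\min\Big\{\frac{\alpha}{\alpha+\beta-\alpha\beta},\ \frac1{1+d}\Big\}.$$
Nothing happens at the covariance threshold $\beta=\alpha$: the transition is at $\beta=\alpha/2$. Section 4 concerns Gaussian seasonal long memory, where random sampling destroys an exponential concentration that $\mathbf X$ had. There we determine the speed but not the constant. The longer proofs are in the Appendix.

Positive constants $c,C$ may change from line to line. They may depend on $x$ and on the laws of $\mathbf X$ and $T_1$, but not on $n$ or on the path of the walk.

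## 2 Some features common to all sampling laws

### 2.1 A variational formula

A *profile* is an integrable function $\rho:\mathbb R\to[0,1]$, thought of as a local density of sampling times. Its *mass* is $\int\rho$. The cost for the walk to follow $\rho$ is $\mathcal J(\rho)$, where
$$\psi(s)=-\log\mathbb Ee^{-sT_1},\qquad J(r)=\sup_{s\ge0}\{r\psi(s)-s\},\qquad \mathcal J(\rho)=\int J(\rho(t))\,dt .$$
The function $J$ is convex and nondecreasing, and $J(0)=0$. If $j_0$ is the smallest point of the support of $S$, then $\psi(s)\le j_0s-\log S(j_0)$, so $J(1/j_0)<\infty$.

The cost for the noise to produce the sum $y$ along $\rho$ is $\Phi(\rho,y)$, where
$$A\rho(s)=c_a\int_s^\infty(t-s)^{d-1}\rho(t)\,dt,\qquad L_\rho(\theta)=\int\Lambda(\theta A\rho(s))\,ds,$$
$$\Phi(\rho,y)=\sup_{\theta\ge0}\{\theta y-L_\rho(\theta)\}.$$
For Gaussian noise $\Phi(\rho,y)=y^2/(2V(\rho))$, with
$$V(\rho)=\|A\rho\|_2^2=c_X\iint|t-s|^{-\alpha}\rho(t)\rho(s)\,dt\,ds.\tag{2}$$
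Finally, set
$$I(m,y)=\inf_{\int\rho\le m}\{\mathcal J(\rho)+\Phi(\rho,y)\},\qquad K=\inf_\rho\{\mathcal J(\rho)+\Phi(\rho,1)\}.$$
We write $I_G$ and $K_G$ for the same quantities with $\Phi$ replaced by $y^2/(2V)$.

**Proposition 1.** *Under (1), for every sampling law and every $x>0$,*
$$D_n(x)\sim I(n,nx)\qquad\text{as } n\to\infty.$$

*Proof.* See Appendix 5.3. ∎

The next lemma collects the properties of $I$ that we need.

**Lemma 2.** *Let $x>0$ and $\lambda>1$.*

*(i) $K<\infty$ and $(nx)^{-1/(1+d)}I(n,nx)\to K$.*

*(ii) $K=0$ if and only if $K_G=0$. In that case $I(n,nx)\sim I_G(n,nx)$.*

*(iii) $I(n,nx)\ge cn^\alpha$, and $\limsup_n I(n,\lambda nx)/I(n,nx)\le\lambda^2$.*

*Proof.* See Appendix 5.2. ∎

### 2.2 A speed that no sampling law exceeds

We shall use the Hardy–Littlewood–Sobolev inequality
$$\iint\frac{f(t)g(s)}{|t-s|^\alpha}\,dt\,ds\le H_0\|f\|_{p_0}\|g\|_{p_0},\qquad p_0=\frac2{2-\alpha}.\tag{3}$$
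By Lieb's theorem [9], the best constant is $H_0=\pi^{1/2-2d}\,\Gamma(d)/\Gamma(\frac12+d)$, attained at $f=g=(1+t^2)^{-1/p_0}$.

**Proposition 3.** *Under (1), for every sampling law and every $x>0$,*
$$\lim_{n\to\infty}\frac{D_n(x)}{(nx)^{1/(1+d)}}=K<\infty .$$
*Moreover, $K>0$ if and only if*
$$\liminf_{t\to\infty}\ t^{-1/2-d}\,\mathbb E\min(T_1,t)>0.\tag{4}$$

The exponent has a simple explanation. Making $m$ consecutive sampling intervals short, and biasing the noise over the same period, has probability $e^{-Cm}$. It raises $m$ observations by about $m^d$ each, so $m^{1+d}\approx nx$ is enough.

*Proof.* The limit follows from Proposition 1 and Lemma 2(i). By Lemma 2(ii), it remains to decide when $K_G>0$. For $t\ge1$ we have $\psi(1/t)\asymp\mathbb E\min(1,T_1/t)$. So (4) says that $\psi(s)\ge cs^{\alpha/2}$ on $[0,1]$ for some $c\in(0,1]$.

Suppose this holds. Taking $s=(cr/2)^{p_0}$ in the definition of $J$ gives $J(r)\ge(cr/2)^{p_0}$ on $[0,1]$. By (3), $V(\rho)\le C\mathcal J(\rho)^{2/p_0}$ for every profile. Hence $K_G>0$.

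Otherwise there are arbitrarily small $\delta>0$ for which some $s_0>0$ satisfies $\psi(s_0)=\delta s_0^{\alpha/2}$. Put $r=s_0/\psi(s_0)$, which is at most $1$ because $T_1\ge1$. As $\psi$ is concave and increasing, $r\psi(s)\le\max(s_0,s)$. Thus $J(r)\le s_0=(\delta r)^{p_0}$. The profile $\rho=r\mathbf 1_{[0,\ell]}$ with $r^{p_0}\ell=1/\delta$ has $\mathcal J(\rho)\le\delta^{p_0-1}$ and $V(\rho)=c\,\delta^{-2/p_0}$. Hence $K_G=0$. ∎

For instance, if $P(T_1>t)\sim1/\log t$, then $\sigma_Y$ decays faster than every power by [14], while the speed is exactly $n^{1/(1+d)}$.

### 2.3 Long strange segments

Let $R_N(x)$ be the greatest length of a run of consecutive terms of $Y_1,\dots,Y_N$ whose mean exceeds $x$. For i.i.d. variables with exponential moments, this length is $O(\log N)$.

**Proposition 4.** *Under (1), suppose that $n^{-\kappa}D_n(x)\to G(x)$ for all $x>0$, where $0<\kappa<1$ and $G$ is finite and continuous. Then $R_N(x)/(\log N)^{1/\kappa}\to G(x)^{-1/\kappa}$ almost surely. In particular, for every sampling law,*
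$$\frac{R_N(x)}{(\log N)^{1+d}}\xrightarrow{a.s.}\frac1{xK^{1+d}}\in(0,\infty].$$

*Proof.* We adapt the truncation argument of [8]. For $g>0$ put $n=\lceil(g^{-1}\log N)^{1/\kappa}\rceil$. If $g<G(x)$, stationarity gives, for some $\delta>0$,
$$P(R_N(x)\ge n)\le N\sum_{m\ge n}e^{-D_m(x)}=O(N^{-\delta}).$$

If $g>G(x)$, choose $\delta>0$ with $G(x+2\delta)<g$. Write $\Sigma_n=\Sigma_n'+\Sigma_n''$, where $\Sigma_n'$ uses only the coefficients $a_j$ with $j\le\ell=\lceil n^{2/\alpha}\rceil$. Given the walk, $\Sigma_n''$ is a linear form in the noise whose weights have Euclidean norm at most $n(\sum_{j>\ell}a_j^2)^{1/2}\le C$. Thus $P(|\Sigma''_n|>\delta n)\le Ce^{-\delta n}$. It follows that $P(\Sigma_n'>n(x+\delta))\ge N^{-1+\delta'}$ for some $\delta'>0$ and all large $N$.

Take $\lfloor N/(n+\ell)\rfloor$ windows of $n$ indices, separated by $\ell$ indices. Given the walk, their truncated sums use disjoint noise variables. The conditional law of each depends only on the steps within its own window. These sums are therefore i.i.d., and
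$$P(R_N(x)<n)\le\exp(-N^{\delta'/2})+CNe^{-\delta n}.$$
Both bounds are summable along $N=2^i$. The Borel–Cantelli lemma and the monotonicity of $R_N$ complete the proof. ∎

## 3 Sampling laws with a finite mean or a power tail

When (4) fails, the parts of a profile where the density is expensive can be discarded.

**Lemma 5.** *Suppose that $K=0$, and let $\delta\in(0,1]$ satisfy $J(\delta)>0$. Then*
$$D_n(x)\sim\inf\Big\{\mathcal J(\rho)+\frac{n^2x^2}{2V(\rho)}:\ \int\rho\le n,\ \rho\le\delta\Big\}.$$

*Proof.* By Proposition 1 and Lemma 2, $D_n(x)\sim B:=I_G(n,nx)=o(n^{1/(1+d)})$. A profile of total cost at most $2B$ has $V(\rho)\ge cn^2/B$. Its part $\rho'=\rho\mathbf 1_{\rho>\delta}$ has mass at most $2B/J(\delta)$. By (8) below, $V(\rho')\le CB^{1+2d}=o(n^2/B)$. Since $V^{1/2}$ satisfies the triangle inequality, $V(\rho-\rho')\sim V(\rho)$. Also $\mathcal J(\rho-\rho')\le\mathcal J(\rho)$. ∎

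### 3.1 The speed is unchanged when $\mathbb E(T_1)<\infty$

**Proposition 6.** *Under (1), if $\bar m=\mathbb ET_1<\infty$, then*
$$D_n(x)\sim\frac{d(1+2d)}{2c_X}\,x^2(\bar mn)^\alpha .$$

*Proof.* Condition (4) fails, and $J(r)=0$ exactly when $r\le1/\bar m$. The profile $\bar m^{-1}\mathbf 1_{[0,\bar mn]}$ gives the upper bound.

If $\rho\le\delta$ has mass at most $n$, its quantile function $\tau$ satisfies $|\tau(v)-\tau(w)|\ge|v-w|/\delta$. By (2), $V(\rho)\le c_X\delta^\alpha n^{2-\alpha}/(d(1+2d))$. If $\bar m=1$, take $\delta=1$. Otherwise apply Lemma 5 and let $\delta\downarrow1/\bar m$. ∎

### 3.2 Increase and saturation of the speed for power tails

Assume now that
$$P(T_1>t)\sim c_St^{-\beta},\qquad c_S>0,\quad 0<\beta<1,\tag{5}$$
and put
$$p=\frac1{1-\beta},\qquad \eta=\frac{\alpha(1-\beta)}\beta,\qquad c_J=\frac{1-\beta}\beta\big(\beta c_S\Gamma(1-\beta)\big)^p .$$
As $s\to0$ we have $\psi(s)\sim c_S\Gamma(1-\beta)s^\beta$. Substitute $s=r^pu$ in the definition of $J$. As $r\to0$, the concave functions $r^{1-p}\psi(r^pu)-u$ converge locally uniformly to $c_S\Gamma(1-\beta)u^\beta-u$, which is negative for large $u$. Their suprema therefore converge, so
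$$J(r)\sim c_Jr^p\qquad(r\to0).\tag{6}$$

For $\beta\ge\alpha/2$, let $H$ be the supremum of
$$\Big(\int f^p\Big)^{-\eta}\iint|t-s|^{-\alpha}f(t)f(s)\,dt\,ds$$
over bounded probability densities $f$. This ratio is invariant under dilations. Since $p\ge p_0$, (3) and Hölder's inequality show that $H<\infty$.

**Proposition 7.** *Assume (1) and (5).*

*(i) If $\beta\le\alpha/2$, then $D_n(x)\sim K(nx)^{1/(1+d)}$ with $0<K<\infty$.*

*(ii) If $\beta>\alpha/2$, then*
$$D_n(x)\sim(1+\eta)\Big(\frac{c_J}\eta\Big)^{\frac\eta{1+\eta}}\Big(\frac{x^2}{2c_XH}\Big)^{\frac1{1+\eta}}\ n^{\frac{\alpha}{\alpha+\beta-\alpha\beta}}.$$

*Proof.* Since $\mathbb E\min(T_1,t)\asymp t^{1-\beta}$, condition (4) holds exactly when $\beta\le\alpha/2$. This proves (i), and shows that $K=0$ in (ii).

By (6) and Lemma 5 with $\delta$ small, we may replace $\mathcal J(\rho)$ by $c_Jw$, where $w=\int\rho^p$, up to a factor arbitrarily close to $1$. A profile of mass at most $n$ has $V(\rho)\le c_XHn^{2-\alpha/\beta}w^\eta$. Hence
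$$D_n(x)\ge(1-o(1))\min_{w>0}\Big\{c_Jw+\frac{x^2n^{\alpha/\beta}}{2c_XH\,w^\eta}\Big\},$$
and this minimum is the announced expression.

For the converse, fix a nearly optimal $f$ in the definition of $H$. Take $\rho(t)=(n/z)f(t/z)$, with $z$ chosen so that $\int\rho^p$ is the minimising $w$. Then $z\asymp n^{1/(\alpha+\beta-\alpha\beta)}$, so $\|\rho\|_\infty\to0$ and (6) applies. ∎

### 3.3 Application to FARIMA processes

FARIMA processes with $0<d<1/2$ and noise as in the Introduction satisfy (1), up to a sign. The table compares the covariance, taken from [11, 14], with the speed.

| Sampling law | Order of $\sigma_Y(h)$ | Summable | Speed |
|---|---|---|---|
| $\mathbb ET_1<\infty$ | $h^{-\alpha}$ | no | $n^\alpha$ |
| (5), $\alpha\le\beta<1$ | $h^{-\alpha/\beta}$ | no | $n^{\alpha/(\alpha+\beta-\alpha\beta)}$ |
| (5), $\alpha/2<\beta<\alpha$ | $h^{-\alpha/\beta}$ | yes | $n^{\alpha/(\alpha+\beta-\alpha\beta)}$ |
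| (5), $\beta\le\alpha/2$ | $h^{-\alpha/\beta}$ | yes | $n^{1/(1+d)}$ |

*Example 1.* At the transition, $K$ can sometimes be computed. Take the Gaussian FARIMA$(0,d,0)$ process, for which $c_a=1/\Gamma(d)$. Sample it with the Sibuya law $\mathbb Ez^{T_1}=1-(1-z)^\beta$, where $\beta=\frac12-d$. Then $\psi(s)\sim s^\beta$, $p=p_0$ and $\eta=1+2d$.

Moreover $\psi(s)\ge s^\beta$ for all $s$, that is, $(1-e^{-s})^\beta\ge1-e^{-s^\beta}$. This is clear for $s\ge1$. For $s\le1$ it holds because $(1-e^{-s})/s$ is decreasing and at most $1$. So $J(r)\ge c_Jr^p$ for every $r$, and (3) gives
$$K\ge\min_{w>0}\big\{c_Jw+(2c_XH_0w^\eta)^{-1}\big\}.$$
The profiles $\delta f(t/z)$, with $f$ extremal in (3), $\delta\to0$ and $\delta^pz$ fixed, show that this is an equality. Since $c_XH_0=(2\pi)^{-2d}\Gamma(\frac12-d)/\Gamma(\frac12+d)$, we obtain
$$K=(1+d)\left[\big(\tfrac12-d\big)^{1-2d}(2\pi)^{2d}\,\frac{\Gamma(\frac12+d)}{\Gamma(\frac12-d)}\right]^{\frac1{2+2d}}.$$

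## 4 Sampling seasonal long memory

In this section $\mathbf X$ is a centred stationary Gaussian process with spectral density
$$f_X(\xi)\asymp\prod_{j=1}^{m_0}\big|(e^{i\xi}-e^{i\omega_j})(e^{i\xi}-e^{-i\omega_j})\big|^{-2d_j}.\tag{7}$$
The $\omega_j$ are distinct points of $(0,\pi)$, and $0<d_j<1/2$. We put $d=d_1=\max_jd_j$ and $\alpha=1-2d$. These are generalised fractional processes, as in [14, Section 4].

Since $f_X$ is bounded near zero, $X_1+\dots+X_n$ has variance $O(n)$, and its large deviations are exponentially rare. Random sampling times, however, may fall into step with the season. Write $\hat S(\xi)=\mathbb Ee^{i\xi T_1}$.

**Proposition 8.** *Let $\mathbf X$ be Gaussian and satisfy (7). For every sampling law such that $|\hat S(\omega_j)|<1$ for all $j$, and every $x>0$,*
$$D_n(x)\asymp B_n:=\inf\Big\{\ell J(r)+\frac n{r^{1/2}\ell^{d}}:\ 0<r\le1,\ \ell>0,\ r\ell\le n\Big\}.$$

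*Proof.* See Appendix 5.4. ∎

**Proposition 9.** *For every sampling law, $n^{1-d}\le B_n\le Cn^{1/(1+d)}$. Moreover:*

*(i) if $\mathbb ET_1<\infty$, then $B_n\asymp n^{1-d}$;*

*(ii) under (5) with $\beta>\alpha$, $B_n\asymp n^{(\alpha+\beta)/(\alpha+2\beta-\alpha\beta)}$;*

*(iii) under (5) with $\beta\le\alpha$, $B_n\asymp n^{1/(1+d)}$.*

*Proof.* The lower bound follows from $r^{1/2}\ell^d\le(r\ell)^d\le n^d$. For the upper bound take $r=1/j_0$ and $\ell=n^{1/(1+d)}$. For (i) take $r=1/\mathbb ET_1$ and $\ell=n/r$.

Under (5), relation (6) gives $J(r)\ge cr^p$ on $[0,1]$ and $J(r)\le Cr^p$ near zero. With $w=\ell r^p$, we must minimise $w+nw^{-d}r^{dp-1/2}$ subject to $w\le nr^{p-1}$. If $\beta\le\alpha$, then $dp\le1/2$, and a fixed small $r$ is optimal up to a constant. This gives (iii).

If $\beta>\alpha$, the smallest admissible $r$ is optimal, which leaves $w+n^{(\alpha+\beta)/(2\beta)}w^{-\eta/2}$. Its minimum has the order stated in (ii), and the corresponding $r$ tends to zero. ∎

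*Example 2.* Suppose each value of $\mathbf X$ is missing independently with a fixed probability in $(0,1)$. Then $S$ is geometric and Proposition 8 applies. However small that probability is, the speed drops from $n$ to $n^{1-d}$.

## 5 Appendix

### 5.1 Auxiliary lemmas

Two profiles are called *$k$-close* if $|\int_{-\infty}^t(\rho-\rho')|\le k$ for every $t$.

**Lemma 10.** *(i) If $\rho,\rho'$ are $k$-close and have mass at most $m$, then*
$$\|A(\rho-\rho')\|_\infty\le Ck^d,\qquad \|A(\rho-\rho')\|_2^2\le Cmk^{2d}.$$
*In particular, a profile of mass at most $m$ satisfies*
$$\|A\rho\|_\infty\le Cm^d,\qquad V(\rho)\le Cm^{1+2d}.\tag{8}$$

*(ii) If $h=\|A\rho\|_\infty$, then $A\rho\ge h/2$ on an interval of length $ch^{1/d}$. Hence $h\le CV(\rho)^{d/(1+2d)}$.*

*Proof.* Let $\nu=\rho-\rho'$. Its integral over an interval of length $u$ is at most $\min(u,2k)$ in absolute value. For $0<\gamma<1$, integration by parts gives
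$$\Big|\int_0^\infty u^{\gamma-1}\nu(s\pm u)\,du\Big|\le\int_0^\infty u^{\gamma-2}\min(u,2k)\,du=Ck^\gamma .$$
The choice $\gamma=d$ gives the first bound. The second follows from the choice $\gamma=2d$, identity (2) for $\nu$, and $\|\nu\|_1\le2m$. For (8), take $\rho'=0$ and $k=m$.

Since $0\le\rho\le1$, we have $|A\rho(s)-A\rho(s')|\le(2c_a/d)|s-s'|^d$, which gives (ii). ∎

Given the walk, $\Sigma_n=\sum_jb_j\varepsilon_j$, where $b_j=\sum_{i\le n}a_{T_i-j}$ and $a_j=0$ for $j<0$. With $b(s)=b_{\lceil s\rceil}$,
$$L_T(\theta):=\log\mathbb E(e^{\theta\Sigma_n}\mid T)=\int\Lambda(\theta b(s))\,ds .$$

Let $\mu=\sum_{i=1}^n\mathbf 1_{(T_i-1,T_i]}$, a profile of mass $n$. Then
$$b(s)=\sum_ia_{\lfloor T_i-s\rfloor},\qquad A\mu(s)=\sum_ig(T_i-s),\qquad g(u)=c_a\int_{u-1}^ut^{d-1}\mathbf 1_{t>0}\,dt .$$
Given $\delta>0$, there is $u_0$ such that $|a_{\lfloor u\rfloor}-g(u)|\le\delta g(u)$ outside $[0,u_0]$. For each $s$, at most $u_0+1$ of the numbers $T_i-s$ lie in $[0,u_0]$. Therefore there are functions $\gamma_0,e_0$ with
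$$b=\gamma_0A\mu+e_0,\qquad |\gamma_0-1|\le\delta,\qquad \|e_0\|_\infty\le C_\delta,\qquad \|e_0\|_2^2\le C_\delta n.\tag{9}$$

**Lemma 11.** *Let $\lambda>1$, $k\ge1$ and $0\le\theta\le k^{-d}$. Let $\rho,\rho'$ have mass at most $n$. Then*
$$L(\theta)\le\tilde L(\lambda\theta)+C_\lambda\theta^2nk^{2d}$$
*in each of the following cases:*

- *$(L,\tilde L)=(L_\rho,L_{\rho'})$, where $\rho$ and $\rho'$ are $k$-close;*
- *$(L,\tilde L)=(L_T,L_\rho)$ or $(L_\rho,L_T)$, where $\rho$ and $\mu$ are $k$-close.*

*Proof.* Write $L(\theta)=\int\Lambda(\theta f)$ and $\tilde L(\theta)=\int\Lambda(\theta\tilde f)$. By Lemma 10 and (9), in each case $f=\gamma\tilde f+e$ with
$$0\le\gamma\le\sqrt\lambda,\qquad \|e\|_\infty\le C_\lambda k^d,\qquad \|e\|_2^2\le C_\lambda nk^{2d}.$$
Put $w=1-\lambda^{-1/2}$. Then $\theta f$ is a convex combination of $\lambda\theta\tilde f$, $\theta e/w$ and $0$. As $\Lambda$ is convex and nonnegative,
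$$\Lambda(\theta f)\le\Lambda(\lambda\theta\tilde f)+\Lambda(\theta e/w).$$
Integrate, using $\Lambda(u)\le Cu^2$ on bounded sets. ∎

Fix an integer $k\ge1$. Given lengths $\ell_1,\dots,\ell_N\ge k$, the *block profile* $\rho_\ell$ equals $k/\ell_i$ on consecutive intervals of lengths $\ell_i$ starting at $0$, and vanishes elsewhere. Its cost is
$$\mathcal J(\rho_\ell)=\sum_iJ_k(\ell_i),\qquad J_k(\ell):=\ell J(k/\ell)=\sup_{s\ge0}\{k\psi(s)-s\ell\}.$$

**Lemma 12.** *If $\lambda\ge1$ and $\ell_i\le\lambda\ell_i'$ for all $i\le N$, then $L_{\rho_{\ell'}}(\theta)\le L_{\rho_\ell}(\lambda\theta)$ for all $\theta\ge0$.*

*Proof.* Let $\tau$ be the piecewise linear function on $[0,Nk]$ with $\tau(ik)=\ell_1+\dots+\ell_i$. Put
$$G_v(s)=c_a\int_v^{Nk}(\tau(w)-s)^{d-1}\mathbf 1_{\tau(w)>s}\,dw ,$$
so that $G_0=A\rho_\ell$ and $G_{Nk}=0$. Differentiate $\Lambda(\theta G_v(s))$ in $v$, integrate in $v$ and $s$, and set $s=\tau(v)-u$. This gives
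$$L_{\rho_\ell}(\theta)=\theta c_a\int_0^{Nk}\!\!\int_0^\infty u^{d-1}\,\Lambda'\Big(\theta c_a\int_v^{Nk}(u+\tau(w)-\tau(v))^{d-1}dw\Big)\,du\,dv .$$
On passing from $\ell$ to $\ell'$, the innermost integral is multiplied by at most $\lambda^{1-d}\le\lambda$. The result follows because $\Lambda'$ is nonnegative and increasing on $[0,\infty)$. ∎

We also need a form of Cramér's bounds that is uniform in $k$ and $\ell$.

**Lemma 13.** *For every sampling law and $\lambda>1$, there is $C_\lambda$ such that, for all $\ell\ge k\ge1$,*
$$\mathbb Ee^{J_k(T_k)/\lambda}\le\frac\lambda{\lambda-1},\qquad P(T_k\le\lambda^2\ell)\ge e^{-\lambda J_k(\ell)-C_\lambda}.$$

*Proof.* Chernoff's bound gives $P(T_k\le\ell)\le e^{-J_k(\ell)}$. Since $J_k$ is nonincreasing, $P(J_k(T_k)\ge t)\le e^{-t}$, and the first inequality follows.

The second is trivial if $\ell<kj_0$, because then $J_k(\ell)=\infty$. It follows from Markov's inequality if $\lambda\ell\ge k\mathbb ET_1$. In the remaining case there is $s>0$ with $k\psi'(s)=\lambda\ell$, since $\psi'$ decreases from $\mathbb ET_1$ to $j_0$. As $\psi'(s)\ge\lambda j_0$, we have $s\le C_\lambda$.

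Under $dQ=e^{k\psi(s)-sT_k}dP$, the variable $T_k$ has mean $\lambda\ell$. The inequality $u^2\le e^u-1$ for $u\ge0$ gives
$$\operatorname{Var}_Q(sT_k)\le ke^{\psi(s)}\,\mathbb E\big[(sT_1)^2e^{-sT_1}\big]\le k(e^{\psi(s)}-1)\le C_\lambda k\psi(s).$$
By the inequalities of Markov and Chebyshev, the event
$$\big\{T_k\le\lambda^2\ell,\ \ sT_k\ge\lambda s\ell-C_\lambda\sqrt{k\psi(s)}\big\}$$
has $Q$-probability at least $(1-1/\lambda)/2$. Consequently
$$-\log P(T_k\le\lambda^2\ell)\le k\psi(s)-\lambda s\ell+C_\lambda\sqrt{k\psi(s)}+C_\lambda\le\lambda\big(k\psi(s)-s\ell\big)+C'_\lambda .\qquad∎$$

For $k\le n$ and $M=\lfloor n/k\rfloor$, let $\hat\rho$ be the block profile with the random lengths $\ell_i=T_{ik}-T_{(i-1)k}$, $i\le M$. It has mass at most $n$. It is $k$-close to $\mu$, because their primitives agree at the points $T_{ik}$. By Lemma 13,
$$\mathbb Ee^{\mathcal J(\hat\rho)/\lambda}\le\big(\lambda/(\lambda-1)\big)^M.\tag{10}$$

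### 5.2 Proof of Lemma 2

(i) The dilation $\rho_z(t)=\rho(t/z)$ multiplies the mass and $\mathcal J$ by $z$. It also satisfies $L_{\rho_z}(\theta)=zL_\rho(z^d\theta)$, so $\Phi(\rho_z,z^{1+d}y)=z\Phi(\rho,y)$. Hence
$$I(m,y)=y^{1/(1+d)}\,I\big(my^{-1/(1+d)},1\big),\tag{11}$$
and likewise for $I_G$. The limit follows because $I(m,1)\downarrow K$ as $m\to\infty$. For $\rho=j_0^{-1}\mathbf 1_{[0,1]}$ and $y=L_\rho'(1)>0$, both $\mathcal J(\rho)$ and $\Phi(\rho,y)$ are finite. A dilation then shows that $K<\infty$.

(ii) Write $V=V(\rho)$. If $V\le V_0$, Lemma 10(ii) bounds $A\rho$, so $L_\rho(\theta)\le C\theta^2$ for $\theta\le1$. Thus $\Phi(\rho,1)$ is bounded below by a positive constant depending on $V_0$.

If $V\to\infty$, the same lemma gives $\|A\rho\|_\infty/V\to0$. Since $\Lambda(u)\sim u^2/2$ at zero, the concave function $u-VL_\rho(u/V)$ converges to $u-u^2/2$ uniformly on $[0,3]$. Hence $V\Phi(\rho,1)\to1/2$.

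So, along any sequence of profiles, $\Phi(\rho,1)\to0$ if and only if $1/(2V)\to0$, and then the two are equivalent. This proves the first assertion. It also gives $I(m,1)\sim I_G(m,1)$ as $m\to\infty$ when $K=0$. Now use (11).

(iii) Let $\rho$ have mass at most $n$. Taking $\theta=\delta n^{-2d}$ with $\delta\le1$ and using (8), we get $\Phi(\rho,nx)\ge(\delta x-C\delta^2)n^\alpha$. A small $\delta$ gives the first claim. The second follows from (i) if $K>0$. If $K=0$, it follows from (ii) and $I_G(n,\lambda y)\le\lambda^2I_G(n,y)$. ∎

### 5.3 Proof of Proposition 1

Fix $\lambda>1$, and put $y=nx$ and $B=I(n,y)$. By Lemma 2, $cn^\alpha\le B\le Cn^{1/(1+d)}$ for large $n$. Choose $q\in(1,1/(2d))$ and set
$$k=\lceil(n/B)^q\rceil .$$
Then $k=o(n)$ and $M=o(B)$. For each fixed $R$, uniformly in $0\le\theta\le RB/n$, we also have $\theta k^d\to0$ and $\theta^2nk^{2d}=o(B)$. So Lemma 11 applies in this range, with a deterministic error $o(B)$.

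**Upper bound on the probability.** Put $u=(B-\mathcal J(\hat\rho))_+$. The definition of $B$ gives $\Phi(\hat\rho,y)\ge u$. So there is $\theta_0\ge0$, depending on the walk, with $\theta_0y-L_{\hat\rho}(\theta_0)\ge(u-1)_+$. Let
$$\theta=\min\Big\{\theta_0,\ \frac B{(\lambda-1)y}\Big\}.$$
We claim that $\lambda\theta y-L_{\hat\rho}(\theta)\ge u-1$. This is clear if $\theta=\theta_0$. Otherwise concavity gives $\theta y-L_{\hat\rho}(\theta)\ge0$, while $(\lambda-1)\theta y=B\ge u$.

Chernoff's bound with parameter $\theta/\lambda$, together with Lemma 11, yields
$$P(\Sigma_n>\lambda^2y\mid T)\le e^{-\lambda\theta y+L_T(\theta/\lambda)}\le e^{-u+o(B)} .$$
Since $u\ge(B-\mathcal J(\hat\rho))/\lambda$, inequality (10) gives
$$P(\Sigma_n>\lambda^2y)\le e^{-B/\lambda+o(B)}.\tag{12}$$

**Lower bound: the walk.** Choose $\rho$ of mass at most $n$ such that $\mathcal J(\rho)+\varphi\le B+1$, where $\varphi=\Phi(\rho,y)$. Let $N$ be the largest integer with $(N+1)k<\int\rho$, so that $N\le M$. Choose $t_1<\dots<t_{N+1}$ with $\int_{-\infty}^{t_i}\rho=ik$, and put $\ell_i'=t_{i+1}-t_i$. If the mass is at most $2k$, take instead $N=0$ and $\rho_{\ell'}=0$.

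A translate of $\rho_{\ell'}$ is $2k$-close to $\rho$. By Jensen's inequality, $\sum_iJ_k(\ell_i')\le\mathcal J(\rho)$. By Lemma 13, the event $\mathcal E=\{\ell_i\le\lambda^2\ell'_i\text{ for all }i\le N\}$ satisfies
$$P(\mathcal E)\ge e^{-\lambda\mathcal J(\rho)-o(B)}.\tag{13}$$

Adding blocks to a profile increases $L$. So on $\mathcal E$, Lemmas 11 and 12 give
$$L_\rho(\theta)\le L_{\rho_{\ell'}}(\lambda\theta)+o(B)\le L_{\hat\rho}(\lambda^3\theta)+o(B)\le L_T(\lambda^4\theta)+o(B).$$
Since $L_\rho(\theta)\ge\theta y-\varphi$, we obtain on $\mathcal E$, for each fixed $R$,
$$L_T(\theta)\ge\lambda^{-4}\theta y-\varphi-o(B),\qquad0\le\theta\le RB/n.\tag{14}$$

**Lower bound: the noise.** Fix a path in $\mathcal E$ and put $y_1=\lambda^{-5}y$. If $R$ is large enough, (14) gives $L_T(RB/n)>y_1RB/n$. As $L_T'(0)=0$, there is $\theta\in(0,RB/n)$ with $L'_T(\theta)=y_1$.

We check that $\theta\|b\|_\infty\le C$. Let $h=\|A\mu\|_\infty$. By (9) with $\delta=1/2$, we have $\|b\|_\infty\le2h+C$, so we may assume $\theta h\ge1$. Then $h\ge n/(RB)\to\infty$. By (9) and Lemma 10(ii), $b\ge h/8$ on an interval of length $ch^{1/d}$. Since $u\Lambda'(u)\ge0$ for all $u$,
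$$y_1=\int b\,\Lambda'(\theta b)\ge c\,h^{1+1/d}\Lambda'(1/8).$$
Thus $h\le Cn^{d/(1+d)}$, while $\theta\le RB/n\le Cn^{-d/(1+d)}$. This proves the claim.

On bounded sets, $\Lambda''$ is bounded and $u^2\Lambda''(u)\le C\Lambda(u)$. Hence, using (8) and (9),
$$L_T''(\theta)\le C\|b\|_2^2\le Cn^{1+2d},\qquad \theta^2L_T''(\theta)\le CL_T(\theta)\le C\theta y_1\le CB .$$
So $w=2L_T''(\theta)^{1/2}$ satisfies $w=o(n)$ and $\theta w=o(B)$.

Tilt the conditional law by $e^{\theta\Sigma_n-L_T(\theta)}$. Under the tilted law, $|\Sigma_n-y_1|\le w$ with probability at least $3/4$. With (14), this gives, for large $n$,
$$P(\Sigma_n>\lambda^{-6}y\mid T)\ge\tfrac34\,e^{L_T(\theta)-\theta y_1-\theta w}\ge e^{-\varphi-o(B)},$$
uniformly on $\mathcal E$. Combining this with (13), we get
$$P(\Sigma_n>\lambda^{-6}y)\ge e^{-\lambda B-o(B)}.\tag{15}$$

Finally, apply (12) with $x/\lambda^2$ and (15) with $\lambda^6x$ in place of $x$. By Lemma 2(iii), all limit points of $D_n(x)/I(n,nx)$ lie in $[\lambda^{-5},\lambda^{13}]$. Let $\lambda\downarrow1$. ∎

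### 5.4 Proof of Proposition 8

Write $B=B_n$. By Proposition 9, $n^{1-d}\le B\le Cn^{1/(1+d)}$. Lemma 13 and (10) concern only the walk, so they remain available. Throughout, $n$ is large.

**Lower bound on the probability.** Given the walk, $\Sigma_n$ is centred Gaussian with variance
$$V_n=\int_{-\pi}^\pi\Big|\sum_{j=1}^ne^{i\xi T_j}\Big|^2f_X(\xi)\,d\xi .$$
So it suffices to prove that $P(V_n\ge cn^2/B)\ge e^{-CB}$.

Choose admissible $r,\ell$ with $\ell J(r)+nr^{-1/2}\ell^{-d}\le2B$, and put $m=\lfloor r\ell/2\rfloor$. Since $(r\ell)^d\ge n/(2B)$, we have $m\ge cB$. Since $|\hat S(\omega_1)|<1$, the support of $S$ contains $u,v$ with $e^{i\omega_1u}\neq e^{i\omega_1v}$. Let
$$\mathcal G=\big\{j\le m:\ \{\Delta_{2j-1},\Delta_{2j}\}=\{u,v\}\big\}.$$
Its size is binomial, so $P(|\mathcal G|<c_1m)\le e^{-c_2m}$ for some $c_1,c_2>0$.

Fix $R\ge4$ with $P(T_1\le R)^2\ge e^{-c_2/2}$, and put $z=R\ell$. As $2m\le\ell$, we have $P(T_{2m}\le z)\ge e^{-c_2m/2}$. Lemma 13 with $\lambda=2$ also gives $P(T_{2m}\le z)\ge e^{-4B-C}$. Therefore the event $\mathcal E=\{T_{2m}\le z,\ |\mathcal G|\ge c_1m\}$ satisfies
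$$P(\mathcal E)\ge\tfrac12P(T_{2m}\le z)\ge e^{-CB}.$$

Condition on all the steps except the order within the pairs of $\mathcal G$. This determines $\mathcal E$, which we assume to hold. The orders define independent symmetric signs $\zeta_j$, and
$$\sum_{j=1}^ne^{i\xi T_j}=W(\xi)+Z(\xi),\qquad Z(\xi)=\frac{e^{i\xi u}-e^{i\xi v}}2\sum_{j\in\mathcal G}\zeta_je^{i\xi T_{2j-2}},$$
where $W$ does not depend on the signs. In the norm of $L^2(f_X)$ we have $\max_\pm\|W\pm Z\|\ge\|Z\|$. So the conditional probability of $\{V_n\ge t\}$ is at least half that of $\{\|Z\|^2\ge t\}$.

Restrict the integral to $|\xi-\omega_1|\le1/z$ and apply the Cauchy–Schwarz inequality:
$$\|Z\|^2\ge cz^{2d-1}\Big|\sum_{j\in\mathcal G}\zeta_jw_j\Big|^2,\qquad w_j=e^{i\omega_1T_{2j-2}}\,\frac{\sin(T_{2j-2}/z)}{T_{2j-2}/z}.$$
Here $|w_j|\ge\sin1$. So either the real parts or the imaginary parts of the $w_j$ include at least $c_1m/2$ numbers of modulus at least $1/2$. Keep that part.

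As in [10], split $\mathcal G$ into $\lfloor c_3B\rfloor$ groups, each containing at least $cm/B$ of these numbers. This is possible for small $c_3$ because $m\ge cB$. By symmetry and the Paley–Zygmund inequality, the signed sum over each group exceeds $c\sqrt{m/B}$ with probability at least $3/32$. Hence, with conditional probability at least $e^{-CB}$,
$$\|Z\|^2\ge c\ell^{2d-1}mB\ge c\,r\ell^{2d}B\ge cn^2/B .$$
This proves the lower bound.

**Upper bound: an eigenvalue estimate.** Let $\gamma_T$ be the operator norm of the matrix $\big((1+|T_j-T_l|)^{-\alpha}\big)_{1\le j,l\le n}$. We claim that
$$P(\gamma_T>Cn^2/B^2)\le e^{-B/8}.\tag{16}$$

Take $k=\lceil8n/B\rceil$, and let $\tau$ interpolate linearly the values $\tau(jk)=T_{jk}$, $0\le j\le M$. The entries with $|j-l|\le4k$ have row sums at most $Ck^{2d}$. If $l>j+4k$, $v\in[j+k,j+k+1]$ and $w\in[l-k-1,l-k]$, then $T_j\le\tau(v)\le\tau(w)\le T_l$. So the contribution of the remaining entries to the quadratic form at a unit vector is at most
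$$2\iint_{[0,Mk]^2}\frac{f(v)g(w)}{|\tau(v)-\tau(w)|^\alpha}\,dv\,dw$$
for some nonnegative $f,g$ of $L^2$ norm at most $1$.

Change variables by $t=\tau(v)$, so that $dv=\hat\rho(t)\,dt$. Since $1/p_0=1/2+d$, Hölder's inequality gives
$$\|(f\circ\tau^{-1})\,\hat\rho\|_{p_0}\le\|f\|_2\,\|\hat\rho\|_{1/(2d)}^{1/2},$$
and similarly for $g$. By (3),
$$\gamma_T\le Ck^{2d}+C\|\hat\rho\|_{1/(2d)}.\tag{17}$$

Put $\chi(r)=2J(r)/B+r/n$. For $r\in(0,1]$ with $J(r)<\infty$, the length $\ell=1/\chi(r)$ is admissible in the definition of $B$, and $\ell J(r)\le B/2$. Hence $r^{1/2}\ell^d\le2n/B$, that is,
$$r^{1/(2d)}\le(2n/B)^{1/d}\chi(r).$$
If $\mathcal J(\hat\rho)\le B/2$, then $\int\chi(\hat\rho)\le2$, and so $\|\hat\rho\|_{1/(2d)}\le Cn^2/B^2$. By (10), the opposite event has probability at most $2^Me^{-B/4}\le e^{-B/8}$. Together with (17), this proves (16).

**Upper bound: a martingale.** Let $\Omega$ be a symmetric neighbourhood of the points $\pm\omega_j$ on which $|1-\hat S|\ge c$. Write $\mathbf X=\mathbf X'+\mathbf X''$, with spectral densities $f_X\mathbf 1_\Omega$ and $f_X\mathbf 1_{\Omega^c}$. The second density is bounded. So $\sum_{j=1}^nX''_{T_j}$ has conditional variance at most $Cn$, and it exceeds $nx/3$ with probability at most $e^{-cn}$.

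For $\mathbf X'$ we use the classical martingale decomposition given by the Poisson equation. Let $\Pi g(t)=\sum_lS(l)g(t+l)$, and let $U$ be the image of $\mathbf X'$ under the filter $(1-\hat S)^{-1}$. Then $U$ is a real stationary Gaussian process and $X'=U-\Pi U$. Thus
$$\sum_{j=1}^nX'_{T_j}=U(T_1)-U(T_{n+1})+\sum_{j=1}^nF_j,\qquad F_j=U(T_{j+1})-\Pi U(T_j).$$
The boundary terms exceed $nx/3$ with probability at most $e^{-cn^2}$.

Given $\mathbf X'$, the $F_j$ are square integrable martingale differences. Put
$$Q=\sum_{j=1}^n\big(F_j^2+\mathbb E(F_j^2\mid\mathbf X',T_1,\dots,T_j)\big)\le2\sum_{j=1}^nU^2(T_{j+1})+3\sum_{j=1}^n\Pi(U^2)(T_j).$$
For any such martingale, the inequality of Bercu and Touati [2, Theorem 2.1] states that
$$P\Big(\Big|\sum_jF_j\Big|\ge t,\ Q\le v\Big)\le2e^{-t^2/(2v)}.$$
With $t=nx/3$ and $v=5n^2/B$, this is at most $e^{-cB}$. It remains to bound $P(Q>5n^2/B)$.

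Set $Q_l=\sum_{j=1}^nU^2(T_j+l)$. The first sum in the bound for $Q$ has the law of $Q_0$. The second equals $\sum_lS(l)Q_l$. Given the walk, each $Q_l$ is the squared norm of a Gaussian vector with covariance matrix $(\sigma_U(T_j-T_{j'}))_{j,j'\le n}$.

The spectral density of $U$ is at most $C\sum_{j,\pm}|e^{i(\xi\pm\omega_j)}-1|^{-2d}$, a function whose Fourier coefficients are $O((1+|h|)^{-\alpha})$. So the eigenvalues of this matrix are at most $C\gamma_T$. Outside the event in (16), they are therefore at most some $g=Cn^2/B^2$. Then
$$\mathbb E\big(e^{Q_l/(4g)}\mid T\big)\le e^{n\sigma_U(0)/(2g)} ,$$
and by Jensen's inequality the same bound holds for $\sum_lS(l)Q_l$. Since $n=o(n^2/B)$, Markov's inequality shows that each of the two sums exceeds $n^2/B$ with probability at most $e^{-B/8}+e^{-cB}$.

Adding these estimates gives $P(\Sigma_n>nx)\le e^{-cB}$. ∎
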